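\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\JD}{\mathsf{JD}}
\newcommand{\JDF}{\mathsf{JD4}}
\newcommand{\JNC}{\mathsf{JNoC}}
\newcommand{\ax}[1]{\mathbf{#1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cnt}{\operatorname{cnt}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\up}{{\uparrow}}
\newcommand{\sem}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Undecidable Justification Logics of\\ Impossible and Conflicting Obligations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deontic justification logic can block paradoxical inferences by leaving some axioms
unjustified. We show that this can destroy decidability, even if only familiar
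axiom schemes are involved. Over Frege's axioms for classical logic, the
no-conflicts logic $\JNC$ and its sum-free variant $\JNC^-$ are undecidable for a
constant specification in which one constant justifies four schemes. Over
\L ukasiewicz's axioms, $\JDF$ is undecidable if all schemes are justified except
positive introspection and the scheme $A\to A\lor B$ behind Ross' paradox. Over
every finite axiomatization, each of $\JD$, $\JNC$ and $\JNC^-$ is undecidable for
some finitely generated, though not schematic, specification. Finally, if identity
and double negation are axioms, there are two schematic specifications that differ
only in the consistency axiom and make $\JD$ decidable but $\JNC$ undecidable.
\end{abstract}

\section{Introduction}

In a deontic reading of justification logic, $t:A$ says that reason $t$ makes $A$
obligatory. Faroldi, Ghari, Lehmann and Studer~\cite{FGLS} compare two consistency
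principles in this language. Axiom $\ax{jd}$, $\lnot(t:\bot)$, excludes impossible
obligations and gives the logic $\JD$. Axiom $\ax{noc}$, $\lnot(t:A\land t:\lnot A)$,
excludes reasons that conflict with themselves and gives the logic $\JNC$. Its
variant $\JNC^-$ has no operation for adding reasons, and is meant to admit
conflicts between different reasons.

Each of these logics depends on a constant specification, which lists the axioms
that come with a justification. A specification that covers all axioms is called
axiomatically appropriate. Such a specification brings back Ross' paradox: a reason
to post the letter yields a reason to post it or burn it. This is why~\cite{FGLS}
develops a semantics that is complete for arbitrary specifications.

Completeness does not tell us whether we can find out that a finite body of norms is
consistent. For decidable schematic specifications, the logics $\mathsf J$,
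$\mathsf{JT}$, $\mathsf{J4}$ and $\mathsf{LP}$ are decidable whether or not the
specification is appropriate~\cite{Kuz00,Kuz08}. The corresponding theorems for
$\JD$ and for its extension $\JDF$ by positive introspection assume
appropriateness~\cite{Kuz08,BKS}, and so do the $\Pi^p_2$ upper bounds for these
two logics~\cite{Kuz08,Ach14}; see~\cite{Ach15} for a summary. On the negative side,
Kuznets~\cite{Kuz05} found a decidable specification that makes $\mathsf{LP}$
undecidable, but it is not schematic. One can also build an undecidable
propositional calculus from specially designed tautologies, as is known since Linial
and Post~\cite{LP49,Bok15}.

We show that in the presence of a consistency axiom, no such design is needed. The
specifications in Theorems~\ref{th:noc} and~\ref{th:jd4} consist of a few standard
axiom schemes and contain no description of a machine. In particular,
appropriateness cannot be omitted from the decidability theorem for $\JDF$.

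Section~2 explains the ideas, and Sections~3 and~4 fix the syntax and the models.
Section~5 treats $\JNC$ and $\JNC^-$, and Section~6 treats $\JDF$. Section~7 gives a
result that does not depend on the choice of the classical axioms, for a wider class
of specifications. Section~8 separates $\ax{jd}$ from $\ax{noc}$ by decidability.

\section{Consistency and Decidability: An Overview}

A justification term records a derivation. To check whether some assumptions imply
$t:A$, one only has to inspect the derivations of shape $t$. Consistency axioms are
different: a set of assumptions is refuted as soon as \emph{some} term justifies
$\bot$, or justifies both $A$ and $\lnot A$. An appropriate specification lets one
replace the search for this term by a search for a classical model. Otherwise one
has to search for a proof in whatever weak calculus the specification provides.

One might hope to keep appropriateness and still admit conflicts by passing to
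$\JNC^-$. For schematic specifications this fails (Lemma~\ref{l:collapse}). So a
schematic specification that admits conflicts must leave some axiom unjustified.

The two consistency axioms lead to undecidability in different ways. Axiom
$\ax{noc}$ compares terms, and once it is justified, such comparisons can take place
inside a derivation. A violation of $\ax{noc}$ consists of two derivations with the
same term. We let that term list the configurations of a Turing machine. One
derivation checks the even steps and the other checks the odd steps.

Axiom $\ax{jd}$, once justified, removes a justification term from a contradiction.
In a calculus without weakening, the resulting inference is available only if
\emph{all} remaining premises carry a term. This provides the zero test of a counter
machine. Positive introspection keeps the program available at every depth.

\section{Syntax}

We use the language of~\cite{FGLS}. Terms and formulas are given by
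\[
t::=c_i\mid x_i\mid t\cdot t\mid t+t\mid {!t},\qquad
F::=P_i\mid\bot\mid F\to F\mid t:F.
\]
We put $\lnot A:=A\to\bot$, $A\lor B:=\lnot A\to B$ and
$A\land B:=\lnot(A\to\lnot B)$. Application associates to the left and implication
to the right. A formula $t:F$ is an \emph{assertion} with \emph{body} $F$. A formula
is \emph{prime} if it is not an implication.

Let $\ax{cl}$ be a set of schemes that axiomatizes classical logic with modus ponens.
The other axioms are:
\[
\begin{array}{ll}
\ax{j} & s:(A\to B)\to(t:A\to s\cdot t:B)\\
\ax{j+} & s:A\lor t:A\to(s+t):A\\
\ax{jd} & \lnot(t:\bot)\\
\ax{noc} & \lnot(t:A\land t:\lnot A),\text{ that is, }
           \lnot\lnot(t:A\to(t:\lnot A\to\bot))\\
\ax{j4} & t:A\to{!t}:t:A.
\end{array}
\]
The logic $\JD$ has $\ax{cl}$, $\ax j$, $\ax{j+}$ and $\ax{jd}$. Adding $\ax{j4}$
gives $\JDF$. Replacing $\ax{jd}$ in $\JD$ by $\ax{noc}$ gives $\JNC$. Removing $+$
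and $\ax{j+}$ from $\JNC$ gives $\JNC^-$.

A \emph{constant specification} $\CS$ for a logic $\mathsf L$ is a set of pairs
$(c,A)$ where $c$ is a constant and $A$ is an axiom of $\mathsf L$. We say that $c$
\emph{justifies} $A$. The rules of $\mathsf L_\CS$ are modus ponens and axiom
necessitation. The latter yields
\[
c:A,\qquad {!c}:c:A,\qquad {!!c}:{!c}:c:A,\qquad\dots
\]
for $(c,A)\in\CS$. We call these formulas the \emph{necessitations}.

\begin{definition}
A specification is \emph{axiomatically appropriate} if it justifies every axiom. It
is \emph{schematic} if each constant justifies exactly the instances of some of the
axiom schemes. It is \emph{finitely generated} if it consists of the substitution
instances of finitely many pairs. Here a substitution replaces atoms by formulas and
variables by terms.
\end{definition}

We need names for some classical schemes:
\[
\begin{array}{ll@{\qquad}ll}
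\ax{id} & A\to A & \ax{perm} & (A\to B\to C)\to(B\to A\to C)\\
\ax{dn} & \lnot\lnot A\to A & \ax{syll} & (A\to B)\to(B\to C)\to(A\to C)\\
\ax{add} & A\to A\lor B & \ax{clav} & (\lnot A\to A)\to A.
\end{array}
\]
Frege's axioms in the \emph{Begriffsschrift} include $\ax{perm}$ and $\ax{dn}$.
\L ukasiewicz's axioms are $\ax{syll}$, $\ax{clav}$ and $\ax{add}$.

\begin{lemma}\label{l:collapse}
Let $\CS$ be closed under substitution and justify all instances of $\ax{cl}$. Then
$\JNC^-_\CS$ proves $\lnot(t:\bot)$ and $\lnot(s:A\land t:\lnot A)$ for all $s,t,A$.
The same holds for $\JNC_\CS$.
\end{lemma}
\begin{proof}
Take a classical proof of $\bot\to P$. Replacing axioms by constants and modus ponens
by application gives a term $r$. By closure under substitution, $r:(\bot\to F)$ is
provable for every $F$. So $t:\bot$ implies both $r\cdot t:P$ and
$r\cdot t:\lnot P$, contrary to $\ax{noc}$. Moreover, $s:A\land t:\lnot A$ implies
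$t\cdot s:\bot$.
\end{proof}

It is stated in~\cite[Sect.~7]{FGLS} that $\JNC^-$ admits conflicts under an
appropriate specification. By the lemma, that statement has to be restricted to
specifications that are not closed under substitution.

\section{Semantics}

For unprovability we use one-world models in the manner of Mkrtychev~\cite{Mkr97}. A
\emph{valuation} assigns truth values to the prime formulas, makes $\bot$ false, and
treats $\to$ classically. If it satisfies the axioms and necessitations of
$\mathsf L_\CS$, then it satisfies all theorems of $\mathsf L_\CS$.

\begin{definition}
A \emph{base} $\B$ is a finite set of assertions. We write $\B\vdash t:F$ if $t:F$
can be obtained from $\B$ and the necessitations by the rule that leads from
$s:(A\to B)$ and $r:A$ to $s\cdot r:B$. Then $F$ is a \emph{type} of $t$ over $\B$. A
\emph{clash} is a term that has types $A$ and $\lnot A$ for some $A$.
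\end{definition}

If $\B\vdash t:F$, then $\bigwedge\B\to t:F$ is provable by $\ax j$. Let $v_\B$ be a
valuation that makes $t:F$ true iff $\B\vdash t:F$.

\begin{lemma}\label{l:clash}
If $\B$ has no clash, then $v_\B$ satisfies $\B$, the necessitations, and all
instances of $\ax j$ and $\ax{noc}$. Hence $\JNC^-_\CS\vdash\lnot\bigwedge\B$ iff
$\B$ has a clash.
\end{lemma}
\begin{proof}
The first claim is immediate from the definitions and gives one direction of the
second. The other direction follows from $\ax{noc}$.
\end{proof}

A \emph{theory} is a set of formulas that contains the justified axioms and the
necessitations, is closed under modus ponens, and does not contain $\bot$.

\begin{lemma}\label{l:theory}
Let $\Theta$ be a theory. A valuation that makes $t:F$ true iff $F\in\Theta$
satisfies the necessitations, $\ax j$, $\ax{j+}$, $\ax{jd}$ and $\ax{noc}$. If
$F\in\Theta$ implies $t:F\in\Theta$ for all $t$, then it also satisfies $\ax{j4}$.
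\end{lemma}
\begin{proof}
The body of a necessitation is a justified axiom or a necessitation. Closure under
modus ponens gives $\ax j$. Together with $\bot\notin\Theta$ it gives $\ax{jd}$ and
$\ax{noc}$. The cases of $\ax{j+}$ and $\ax{j4}$ are immediate.
\end{proof}

\section{No conflicts}

Fix a constant $c$. In $\CS_{\ax{perm}}$, the constant $c$ justifies exactly the
instances of $\ax{perm}$, $\ax{dn}$, $\ax j$ and $\ax{noc}$, and the other constants
justify nothing. The specification $\CS_{\ax{id}}$ is the same with $\ax{id}$ in
place of $\ax{perm}$.

\begin{theorem}\label{th:noc}
Let $\CS$ be $\CS_{\ax{perm}}$ or $\CS_{\ax{id}}$, and assume that $\ax{cl}$ contains
the two classical schemes used in $\CS$. Then $\JNC_\CS$ and $\JNC^-_\CS$ are
undecidable. More precisely, both are $\Sigma^0_1$-complete.
\end{theorem}

The proof takes up this section. The analysis of clashes does not depend on whether
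$+$ is in the language.

Let $\Sigma$ be a finite alphabet with a blank $\Box$, and let $\#\notin\Sigma$. A
\emph{transducer} has an initial state $q_0$, a final state $q_f\neq q_0$, and
finitely many transitions $(q,a,b,q')$ with $a\in\Sigma\cup\{\#\}$ and $b\in\Sigma$.
We write $v\Rightarrow u$ if some run from $q_0$ to $q_f$ reads $v$ and writes $u$,
both from right to left. We only consider transducers for which every such $v$ lies
in $\#\#\Sigma^*$. A word $u$ is \emph{reachable} if there are $n\geq1$ and words
$u_0=\varepsilon,u_1,\dots,u_n=u$ with $\#\#u_k\Rightarrow u_{k+1}$ for all $k<n$.

\begin{lemma}\label{l:tm}
It is $\Sigma^0_1$-hard to decide whether a word in $\Box^*$ is reachable.
\end{lemma}
\begin{proof}
Take a Turing machine whose tape is infinite to the left and which never moves off
the right end. Write configurations as words in which exactly one letter carries the
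head and the state. Relate $\#\#$ to the initial configuration of length two on the
blank tape. For a non-halting configuration $u$, relate $\#\#u$ to the successor of
$\Box\Box u$. For a halting configuration $u$, relate $\#\#u$ to $\Box^{|u|+2}$. A
finite automaton reading pairs of letters recognizes this relation. A blank word is
reachable iff the machine halts on the blank tape.
\end{proof}

Fix a transducer. We regard its letters and its transitions as distinct variables,
and take further variables $\$,z,o,g,e,y$. We regard the states other than $q_f$ as
distinct atoms, and take further atoms $U,V,G$. Finally, we put
\[
(q_f,\bar q_f):=
\begin{cases}
(V,\lnot V)&\text{for }\CS_{\ax{perm}},\\
(\lnot V,V)&\text{for }\CS_{\ax{id}}.
\end{cases}
\]
Words are coded by the terms $\code\varepsilon:=\$$ and $\code{au}:=a\cdot\code u$.
The base $\B$ gives the following types to variables. For instance, the first entry
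says that $o:(\$:q_0)$ belongs to $\B$.
\[
\begin{array}{c|l}
o & \$:q_0,\quad \$:U,\quad z:U\\
\tau=(q,a,b,q') & a:(q\to q'),\quad b:(U\to U),\\
 & \text{and, if }b=\Box,\text{ also }\lnot\lnot(z:U\to z:U)\\
g & \#:(U\to\bar q_f),\quad \lnot\lnot(\bot\to\#:(U\to U))\\
e & \bot,\quad \code{\#}:U\\
y & \bot\to G,\quad (\#\cdot z:U)\to\lnot G
\end{array}
\]

\begin{lemma}\label{l:forward}
If a word in $\Box^*$ is reachable, then $\B$ has a clash.
\end{lemma}
\begin{proof}
Let $u_0,\dots,u_n$ witness reachability. We construct terms $t_k$ with the two types
$\bot$ and $\code{\#u_k}:U$. Let $t_0:=e$. Given $t_k$, let $\tau_m,\dots,\tau_1$ be
a run for $\#\#u_k\Rightarrow u_{k+1}$, and put
\[
w:=c\cdot\tau_1\cdot(c\cdot\tau_2\cdot(\cdots(c\cdot\tau_m\cdot o)\cdots)),
\qquad s:=c\cdot g\cdot t_k.
\]
Reading $c$ as $\ax j$, we see that $w$ has the types $\code{\#\#u_k}:q_f$ and
$\code{u_{k+1}}:U$, and that $s$ has the type $\code{\#\#u_k}:\bar q_f$. Reading the
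first $c$ of $s$ as $\ax{dn}$, we see that $s$ also has the type $\#:(U\to U)$. Put
\[
t_{k+1}:=
\begin{cases}
c\cdot c\cdot w\cdot s&\text{for }\CS_{\ax{perm}},\\
c\cdot c\cdot s\cdot w&\text{for }\CS_{\ax{id}}.
\end{cases}
\]
If $c\cdot c$ is read as $\ax{dn}$ applied to $\ax{noc}$, then $t_{k+1}$ gets the
type $\bot$. If it is read as $\ax{perm}$, respectively $\ax{id}$, applied to
$\ax j$, then $t_{k+1}$ gets the type $\code{\#u_{k+1}}:U$.

In the last step all output letters are blank. Reading $c$ as $\ax{dn}$ then gives
$w$ the type $z:U$. So $t_n$ also has the type $\#\cdot z:U$, and $y\cdot t_n$ has
the types $G$ and $\lnot G$.
\end{proof}

For the converse we must control all terms, although the occurrences of $c$ can be
read in many unintended ways. A term that has a type is built by application from
$c$, the variables in the left column of the table, and ${!c},{!!c},\dots$. We call
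these its \emph{leaves}. All leaves except $c$ are \emph{proper}.

A \emph{tree} is a proper leaf or an unordered pair $[S,T]$ of trees, where $S=T$ is
allowed. If a term has a proper leaf, its \emph{skeleton} is the tree obtained by
deleting the leaves $c$, together with the applications that thereby become
superfluous, and forgetting the order of the arguments.

\begin{definition}
The \emph{values} of a tree are the prime formulas given by the following rules.
\begin{itemize}
\item[(V0)] The values of a leaf are its prime types.
\item[(V1)] If $S$ has value $s:(A\to B)$ and $T$ has value $r:A$, then $[S,T]$ has
value $s\cdot r:B$.
\item[(V2)] If $S$ has value $r:A$ and $T$ has value $r:\lnot A$, then $[S,T]$ has
value $\bot$.
\item[(V3)] If a variable $v$ has type $X\to F$ or $\lnot\lnot(X\to F)$ with $X$ and
$F$ prime, and $T$ has value $X$, then $[v,T]$ has value $F$.
\item[(V4)] If $S$ has value $\#\cdot z:U$ and $T$ has value $G$, then $[[y,S],T]$,
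$[[y,T],S]$ and $[y,[S,T]]$ have value $\bot$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:skeleton}
If $t$ has a prime type $F$, then $t$ has a proper leaf and its skeleton has value
$F$.
\end{lemma}
\begin{proof}
We use induction on $t$. Fix a derivation of $t:F$. This gives a type to every
subterm occurrence, and we choose a matching scheme for every leaf $c$. We evaluate
$t$ on a stack machine in which double negation acts as a control operator,
following Griffin and Krivine~\cite{Gri90,Kri09}.

A \emph{stack} $\pi$ is a list of items together with a prime formula $Z$, its
\emph{end}. If the items have types $A_1,\dots,A_n$, then $\pi$ has type
$A_1\to\dots\to A_n\to Z$. There are three kinds of \emph{items}:
\begin{itemize}
\item subterm occurrences of $t$, with their types;
\item \emph{opened leaves} $\ell^\circ$ of type $X$, where the leaf $\ell$ has type
$\lnot\lnot X$ and is either a variable or a $c$ read as $\ax{noc}$;
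\item \emph{continuations} $k_\pi$ of type $\lnot A$, which store a stack $\pi$ of
type $A$.
\end{itemize}
A state consists of an item, its \emph{head}, and a stack of the same type. We start
with $t$ and the empty stack with end $F$. Write $\langle M\rangle$ for the stack
with the single item $M$ and end $\bot$. The steps are:
\[
\begin{array}{rcl@{\qquad}l}
(M\cdot N,\ \pi)&\mapsto&(M,\ N\pi)\\
(c,\ MNK\pi)&\mapsto&(M,\ KN\pi)&\text{if $c$ is read as }\ax{perm},\\
(c,\ M\pi)&\mapsto&(M,\ \pi)&\text{if $c$ is read as }\ax{id},\\
(c,\ M\pi)&\mapsto&(M,\ \langle k_\pi\rangle)&\text{if $c$ is read as }\ax{dn},\\
(k_\pi,\ \langle M\rangle)&\mapsto&(M,\ \pi)\\
(\ell,\ \langle M\rangle)&\mapsto&(M,\ \langle\ell^\circ\rangle)
   &\text{if $\ell$ can be opened.}
\end{array}
\]
In each case the type of the head forces the stack to have the displayed form, and
the result is again a state. Count, throughout the state, each application and each
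continuation once and each unopened leaf twice. Every step decreases this number, so
the machine stops.

No step copies anything or discards a proper leaf. Moreover, among the current stack
and the stored stacks, one ends in $F$ and all others end in $\bot$. This is
preserved because only stacks ending in $\bot$ are created or discarded.

When the machine stops, the head is one of the following:
\begin{enumerate}\setcounter{enumi}{-1}
\item a proper leaf of prime type;
\item a $c$ read as $\ax j$;
\item an opened $c$, of type $r:A\to r:\lnot A\to\bot$;
\item an opened variable, or $y$ with type $\bot\to G$;
\item $y$ with type $(\#\cdot z:U)\to G\to\bot$.
\end{enumerate}
In all cases the items on the stack have prime types. Opened leaves and continuations
have implications as types, so these items are proper subterms of $t$. In particular,
no stored stack is left, and the current stack ends in $F$.

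The items on the stack and the leaf in the head are pairwise disjoint parts of $t$,
and together they contain all proper leaves. By the induction hypothesis, each item
has a skeleton with the type of the item as a value. The skeleton of $t$ is therefore
a bracketing of these skeletons and, if it is proper, of the leaf in the head. In
case $i$, rule (V$i$) gives it the value $F$.
\end{proof}

A \emph{row} is a tree $[\tau_1,[\tau_2,\dots[\tau_m,o]\dots]]$ with $m\geq0$ and
transitions $\tau_i$. Its \emph{input} and \emph{output} are the words formed by the
input and output letters of $\tau_1,\dots,\tau_m$. By (V1), a row with output $u$ has
value $\code u:U$.

\begin{lemma}\label{l:rows}
\begin{enumerate}
\item Every value of a row is an assertion. Its term has the form
$a_1\cdot(\cdots(a_k\cdot d)\cdots)$ with $k\geq0$, letters $a_i$ and
$d\in\{\$,z\}$. Its body is $U$ or a state. If the body is a state $q$, then the term
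codes the input, and $\tau_m,\dots,\tau_1$ is a run from $q_0$ to $q$.
\item A tree with value $\code u:U$, where $u\in\Sigma^*$, is a row with output $u$.
A tree with value $z:U$ is a row with output in $\Box^*$.
\item A tree with a value $\#\cdot r:U$ is either $e$ or of the form $[[g,T'],W]$,
where $T'$ has value $\bot$ and $W$ has value $r:U$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The claim holds for $o$. Consider a row $[\tau,W]$ and assume the claim for $W$.
Rule (V4) needs the leaf $y$. Rule (V2) does not apply, since the terms in the values
of $\tau$ are letters and those in the values of $W$ are not. Rule (V1) with $W$
supplying the implication would need a value of $\tau$ with body $V$, and there is
none. Rule (V3) can only give $z:U$. The remaining case is (V1) with $\tau$ supplying
the implication, and it preserves the claim.

(2) Only $o$ has the value $\$:U$. A value $b\cdot r:U$ with $b\in\Sigma$ must come
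from (V1), with premises $b:(A\to U)$ and $r:A$. Since $U$ is not a state, the first
premise belongs to a transition with output $b$, and $A=U$. The value $z:U$ belongs
to $o$ or comes from (V3) with a transition that has output $\Box$. Both claims
follow by induction.

(3) Unless the tree is $e$, the value comes from (V1) with premises $\#:(A\to U)$ and
$r:A$. No leaf has a value of the first form. So that premise comes from (V3) with
the variable $g$, and $A=U$.
\end{proof}

\begin{lemma}\label{l:reach}
Let $u\in\Sigma^*$. If a tree $T\neq e$ has the values $\bot$ and $\code{\#u}:U$,
then $u$ is reachable.
\end{lemma}
\begin{proof}
We use induction on $T$. By Lemma~\ref{l:rows}, $T=[[g,T'],W]$, where $T'$ has value
$\bot$ and $W$ is a row with output $u$. The value $\bot$ of $T$ comes from (V2) or
(V4). Rule (V4) needs a leaf $y$ at depth at most two. This leaf could only be $T'$,
but $y$ has no values.

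So (V2) applies, and $[g,T']$ and $W$ have values with the same term. The assertions
among the values of $[g,T']$ are of three kinds:
\begin{itemize}
\item $\#:(U\to U)$;
\item $s\cdot\#:B$ for some $s$ and $B$;
\item $\#\cdot r:\bar q_f$, where $T'$ has value $r:U$.
\end{itemize}
By Lemma~\ref{l:rows}(1), only the third kind can share its term with a value of $W$.
The body of that value is $U$ or a state, and it forms a pair $A,\lnot A$ with
$\bar q_f$. Hence it is $q_f$.

Thus $W$ describes a run from $q_0$ to $q_f$. Its input is $\#\#u'$ for some
$u'\in\Sigma^*$, and we have $\#\#u'\Rightarrow u$ and $r=\code{\#u'}$. So $T'$ has
the values $\bot$ and $\code{\#u'}:U$. Either $T'=e$ and $u'=\varepsilon$, or $u'$ is
reachable by the induction hypothesis. In both cases $u$ is reachable.
\end{proof}

To locate a clash we use a count invariant, as in categorial grammar~\cite{vB91}.
Given rational numbers $\cnt(P)$ for the atoms, put
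\[
\cnt(\bot)=1,\qquad \cnt(A\to B)=\cnt(B)-\cnt(A),\qquad \cnt(t:A)=\cnt(A).
\]
Then $\cnt(\lnot A)=1-\cnt(A)$. All instances of $\ax{id}$, $\ax{perm}$, $\ax{dn}$,
$\ax j$ and $\ax{noc}$ have count $0$, and so do their necessitations.

\begin{lemma}\label{l:backward}
If $\B$ has a clash, then a word in $\Box^*$ is reachable.
\end{lemma}
\begin{proof}
Give $G$ the count $\frac12$, and choose integer counts for the other atoms so that
$U$ and all states, including $q_f$, have count $1$. Then $\cnt(\bar q_f)=0$. All
types of a given leaf have the same count. It is $1$ for $o$ and $e$, it is $-1$ for
$g$, it is $-\frac12$ for $y$, and it is $0$ for the other leaves.

Define the count of a term or tree as the sum over its leaves. By induction, every
type of a term has the count of that term, and every value of a tree has the count of
that tree. By induction on (V0)--(V4), every value other than $G$ has an integer
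count.

Let $t$ have types $A$ and $\lnot A$. Then $\cnt(A)=1-\cnt(A)$, so $t$ has count
$\frac12$. In particular, $t$ has a skeleton $T$, and $T$ has no value other than
$G$. The term $t\cdot t$ has type $\bot$. By Lemma~\ref{l:skeleton}, $[T,T]$ has
value $\bot$.

This value cannot come from (V2). So it comes from (V4), applied to $y$, a tree $S$
with value $\#\cdot z:U$, and a tree with value $G$. These three have the counts
$-\frac12$, $1$ and $\frac12$. One of them is a half of $[T,T]$, and by its count it
is the third. Hence $T$ has value $G$, and the other half shows that $T=[y,S]$. The
value $G$ only arises by (V3) from the type $\bot\to G$ of $y$. Therefore $S$ also
has value $\bot$.

Since $S$ has value $\#\cdot z:U$, it is not $e$. By Lemma~\ref{l:rows},
$S=[[g,T'],W]$, where $T'$ has value $\bot$ and $W$ is a row with some output
$\Box^m$. By (V3) and (V1), $S$ has value $\code{\#\Box^m}:U$. Now
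Lemma~\ref{l:reach} shows that $\Box^m$ is reachable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:noc}]
Both logics are recursively enumerable. Hardness for $\JNC^-_\CS$ follows from
Lemmas~\ref{l:clash}, \ref{l:tm}, \ref{l:forward} and~\ref{l:backward}. For
$\JNC_\CS$, take a variable $x$ and put $\B':=\{x:F\mid F\in\B\}$. It suffices to
show that $\JNC_\CS\vdash\lnot\bigwedge\B'$ iff $\B$ has a clash.

Whenever $\B\vdash r:F$, the assertion $r:F$ is a type of some term over $\B'$. This
is clear for members of $\B$ and for necessitations, and the application step uses
that $c$ justifies $\ax j$. So a clash over $\B$ gives terms $s_1$ and $s_2$ with
types $r:A$ and $r:\lnot A$ over $\B'$. Then $c\cdot c\cdot s_1$ has type
$\lnot(r:\lnot A)$. By $\ax{j+}$, the formula $\bigwedge\B'$ implies that
$s_2+c\cdot c\cdot s_1$ violates $\ax{noc}$.

Suppose now that $\B$ has no clash. By Lemma~\ref{l:clash}, the formulas that are
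true under $v_\B$ form a theory containing $\B$. Here we use that $\ax{j+}$ is not
justified. By Lemma~\ref{l:theory}, some valuation satisfies $\B'$ and all theorems
of $\JNC_\CS$.
\end{proof}

\section{No impossible obligations}

We turn to $\ax{jd}$ in the presence of positive introspection.

\begin{theorem}\label{th:jd4}
Assume that $\ax{cl}$ contains $\ax{syll}$. Let $\CS$ be a specification for $\JDF$
that justifies all instances of $\ax{syll}$, $\ax j$ and $\ax{jd}$, and that
justifies only instances of $\ax{syll}$, $\ax{clav}$, $\ax j$, $\ax{j+}$ and
$\ax{jd}$. Then $\JDF_\CS$ is undecidable.
\end{theorem}

Over \L ukasiewicz's axioms, this covers every schematic specification that justifies
all schemes except $\ax{add}$ and $\ax{j4}$.

A \emph{counter machine} has finitely many labels, among them $\ell_0$ and $\ell_h$,
and transitions $(\ell,\alpha,\beta,\ell')$. Here
$\alpha,\beta\in\{\mathsf{inc},\mathsf{dec},\mathsf{zero},\mathsf{keep}\}$ act on the
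first and the second counter. The operation $\mathsf{dec}$ requires a positive
counter, and $\mathsf{zero}$ requires an empty one. A configuration is a word
$\ell a^mb^n$. It is \emph{accepting} if the configuration $\ell_h$ can be reached
from it. It is undecidable whether $\ell_0$ is accepting for a given machine, and
there is a fixed machine whose set of accepting configurations is
undecidable~\cite{Min67}.

Fix a machine. We call $a$, $b$ and the labels \emph{tokens}. For a token $d$, the
symbol $d^-$ means reading $d$, and $d^+$ means writing $d$. Put
\[
\begin{array}{ll}
L_{\mathsf{zero}}(d)=\{\varepsilon\},& L_{\mathsf{keep}}(d)=(d^-d^+)^*,\\
L_{\mathsf{inc}}(d)=d^+(d^-d^+)^*,& L_{\mathsf{dec}}(d)=d^-(d^-d^+)^*.
\end{array}
\]
Take a finite automaton without empty moves for the union, over all transitions, of
the languages $(\ell')^+\,\ell^-\,L_\alpha(a)\,L_\beta(b)$. We may assume that it has
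one initial node $p$, which no edge enters, and one final node $f\neq p$. For a path
$\pi$, let $\mathrm{rd}(\pi)$ be the word that it reads and $\mathrm{wr}(\pi)$ the
word that it writes. The pairs $(\mathrm{rd}(\pi),\mathrm{wr}(\pi))$ for paths from
$p$ to $f$ are exactly the steps of the machine.

We regard tokens and nodes as distinct atoms, and take one more atom $\sigma$ and a
variable $x$. The set $\Gamma$ consists of the following formulas:
\[
\begin{array}{lll}
(\Gamma1)& d\to(q'\to q)&\text{for each edge }q\xrightarrow{d^-}q',\\
(\Gamma2)& ((q'\to q')\to(x:d\to q'))\to q&\text{for each edge }q\xrightarrow{d^+}q',\\
(\Gamma3)& p\to(\sigma\to\bot),\\
(\Gamma4)& ((\bot\to\bot)\to(x:\sigma\to\bot))\to f,\\
(\Gamma5)& \ell_h\to p,\\
(\Gamma6)& (\ell_0\to p)\to\bot.
\end{array}
\]
Let $\Phi:=\bigwedge_{F\in\Gamma}x:F$.

\begin{lemma}\label{l:accept}
If $\ell_0$ is accepting, then $\JDF_\CS\vdash\lnot\Phi$.
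\end{lemma}
\begin{proof}
Let $\Delta$ be the set of all $A$ such that $\Phi\to t:A$ is provable for some $t$.
It contains $\Gamma$ and all instances of $\ax{syll}$, $\ax j$ and $\ax{jd}$, and it
is closed under modus ponens. By $\ax{j4}$, if $A\in\Delta$, then $t:A\in\Delta$ for
some $t$. By $\ax{jd}$, it suffices to show $\bot\in\Delta$.

Write $A\leq B$ if $A=B$ or $A\to B\in\Delta$. By $\ax{syll}$, this relation is
transitive, and $A\leq B$ implies $(B\to C)\leq(A\to C)$. By $\ax j$, if $A\leq B$,
then for every $s$ there is a $t$ with $s:A\leq t:B$.

For formulas $C$ and $E$, abbreviate $(X\to C)\to(E\to C)$ by $X^*$. Then $X\leq Y$
implies $X^*\leq Y^*$. One and two uses of $\ax{syll}$ give, respectively,
\begin{equation}\label{eq:star}
(E\to X)\leq X^*\qquad\text{and}\qquad(X\to Y)\leq(X^*\to Y^*).
\end{equation}

We define $L\rhd Y$ for nonempty lists $L$ of formulas. For a list of length one,
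$A\rhd Y$ means $A\leq Y$. Further, $A,L\rhd Y$ means that there are $X$ and $Z$ with
$L\rhd X$, $A\leq(X\to Z)$ and $Z\leq Y$. Clearly $L\rhd Y\leq Y'$ implies
$L\rhd Y'$. Let $x:L$ result from prefixing each member of $L$ with $x$. We claim:
\begin{itemize}
\item[(a)] If $L$ is nonempty and $L,E\rhd Y$, then $L\rhd Y^*$, for any $C$.
\item[(b)] If $L\rhd Y$, then $x:L\rhd t:Y$ for some $t$.
\end{itemize}
We use induction on $L$, with $X$ and $Z$ as in the definition.

For (a), suppose first that $L=A$. Then $E\leq X$, and so
$A\leq(X\to Z)\leq(E\to Z)\leq Z^*\leq Y^*$. If $L=A,L'$, then $L'\rhd X^*$ by the
induction hypothesis, $A\leq(X^*\to Z^*)$ by~\eqref{eq:star}, and $Z^*\leq Y^*$.

For (b), the case of length one was noted above. If $L=A,L'$, then there are $s,r,t$
with $x:L'\rhd s:X$, with $x:A\leq r:(X\to Z)\leq(s:X\to r\cdot s:Z)$, and with
$r\cdot s:Z\leq t:Y$.

We now show $\kappa\rhd p$ for every accepting configuration $\kappa$, by induction on
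the length of the computation. For $\ell_h$ this is $(\Gamma5)$. Suppose that $\kappa$
leads to $\kappa'$ in one step and $\kappa'\rhd p$. By $(\Gamma3)$ and (b),
$x:\kappa'\rhd t:(\sigma\to\bot)$ for some $t$. Taking $C=\bot$ and $E=x:\sigma$, we
get from $\ax j$, \eqref{eq:star}, $\ax{jd}$ and $(\Gamma4)$ that
\[
t:(\sigma\to\bot)\ \leq\ (x:\sigma\to t\cdot x:\bot)\ \leq\ (t\cdot x:\bot)^*\ \leq\
\bot^*\ \leq\ f.
\]
Thus $x:\kappa'\rhd f$.

Take a path with nodes $p=q_0,\dots,q_n=f$ that reads $\kappa$ and writes $\kappa'$.
Let $L_i$ consist of the letters of $\kappa$ that are still unread at $q_i$, followed
by the formulas $x:d$ for the letters $d$ written so far. Every $L_i$ is nonempty,
because the first edge writes. We have just shown $L_n\rhd q_n$.

Assume $L_{i+1}\rhd q_{i+1}$. If the edge from $q_i$ to $q_{i+1}$ reads $d$, then
$L_i=d,L_{i+1}$, and $(\Gamma1)$ gives $L_i\rhd q_i$. If it writes $d$, then
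$L_{i+1}=L_i,x:d$, and (a) with $C=q_{i+1}$ and $(\Gamma2)$ give $L_i\rhd q_i$. Hence
$\kappa=L_0\rhd p$.

In particular, $\ell_0\to p\in\Delta$. By $(\Gamma6)$, $\bot\in\Delta$.
\end{proof}

For the converse we use an operational model in the style of Urquhart~\cite{Urq72}.
The difficulty is $\ax{clav}$. It is a form of contraction, and it must not duplicate
tokens. The weights and flags below serve this purpose.

We consider finite multisets of pairs $(d,k)$, where $d$ is a token or $\sigma$, and
$k\in\mathbb N$ is the \emph{level}. A word is identified with the multiset of its
letters at level $0$. The multiset $m\up$ results from $m$ by raising all levels by
one. Let $H$ be the set of multisets that do not contain $\sigma$ at any level and
that either are accepting configurations or have a member of positive level. For a
node $q$, put
\[
N_q:=\{m\mid m+\mathrm{wr}(\pi)\up=\mathrm{rd}(\pi)+m'\up
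\text{ for some $m'\in H$ and path $\pi$ from $q$ to $f$}\}.
\]
We have $N_p\subseteq H$. Indeed, no $m\in N_p$ contains $\sigma$. If $m$ lies
entirely at level $0$, then comparing levels gives $m=\mathrm{rd}(\pi)$ and
$m'=\mathrm{wr}(\pi)$. So $m$ leads in one step to an accepting configuration. Put
$M_p:=H$, and $M_q:=N_q$ for $q\neq p$.

A \emph{world} is a triple $u=(m,w,i)$. It consists of a multiset $m$, a
\emph{weight} $w=w(u)\in\mathbb Q_{\geq0}\cup\{-\infty\}$, and a \emph{flag}
$i\in\{0,1\}$. We require $i=0$ whenever $w=0$. Put
\[
(m,w,i)(m',w',i'):=(m+m',w+w',i'),\qquad \mathbf 1:=(\emptyset,0,0).
\]
This product is associative, satisfies $uvv'=vuv'$, and has $\mathbf 1$ as a left
unit. Letting $\up$ act on the first component gives a homomorphism that fixes
$\mathbf 1$. We interpret formulas by sets of worlds:
\begin{align*}
\sem d&=\{(d,0,0)\}\text{ for tokens }d,\qquad \sem\sigma=\{(\sigma,1,1)\},\\
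\sem q&=\{(m,0,0)\mid m\in M_q\}\cup\{u\mid w(u)=-\infty\}\text{ for nodes }q,\\
\sem\bot&=\{u\neq\mathbf 1\mid w(u)<1\}\cup
          \{((m+\sigma)\up^k,1,1)\mid m\in H,\ k\geq0\},\\
\sem{A\to B}&=\{u\mid uv\in\sem B\text{ for all }v\in\sem A\},\\
\sem{t:A}&=\{u\up\mid u\in\sem A\}.
\end{align*}
Each remaining atom is interpreted by $\emptyset$ or by $\{\mathbf 1\}$. Let
$\Theta:=\{F\mid\mathbf 1\in\sem F\}$. Note that $A\to B\in\Theta$ iff
$\sem A\subseteq\sem B$.

\begin{lemma}\label{l:model}
The set $\Theta$ is a theory, and $F\in\Theta$ implies $t:F\in\Theta$ for all $t$.
\end{lemma}
\begin{proof}
Since $\mathbf 1\mathbf 1=\mathbf 1\up=\mathbf 1\notin\sem\bot$, only the justified
axioms need checking. The identity $uvv'=v(uv')$ gives $\ax{syll}$. Axiom $\ax j$
holds because $\up$ is a homomorphism, and $\ax{jd}$ holds because $\sem\bot$ is
closed under $\up$. As $\sem{t:A}$ does not depend on $t$, each instance of
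$\ax{j+}$ has the same interpretation as an instance of $\ax{clav}$.

For $\ax{clav}$, write $A=A_1\to\dots\to A_n\to Z$ with $Z$ prime, and let
$u\notin\sem A$. There is a product $v=v_1\cdots v_n$ with $v_i\in\sem{A_i}$ and
$uv\notin\sem Z$. If $n=0$, the factor $v$ is omitted throughout. Every
$u'\in\sem A$ satisfies $u'v\in\sem Z$. We shall find a world $z$ such that
\[
zu'\in\sem\bot\text{ for all }u'\in\sem A,\qquad\text{and}\qquad uzv\notin\sem Z.
\]
Then $z\in\sem{\lnot A}$ and $uz\notin\sem A$, so $u\notin\sem{\lnot A\to A}$, as
required.
\begin{enumerate}
\item \emph{$Z$ is an assertion, or an atom that is not a node.} Take
$z=(\sigma,-\infty,0)$. Then $zu'$ has weight $-\infty$. The world $uzv$ has weight
$-\infty$ and a member of level $0$, so it is not in $\sem Z$.

\item \emph{$Z$ is a node.} Then $uv$ has finite weight, and $u'$ has weight $0$ or
$-\infty$. Take $z=(\emptyset,\frac12,0)$. Then $zu'$ has weight $\frac12$ or
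$-\infty$, while $uzv$ has positive weight.
\end{enumerate}
In the remaining cases $Z=\bot$, so that $uv=\mathbf 1$ or $w(uv)\geq1$.
\begin{enumerate}\setcounter{enumi}{2}
\item \emph{$n=0$.} Take $z=\mathbf 1$. Then $zu'=u'\in\sem\bot$. The world $uz$ is
$\mathbf 1$, or it has weight at least $1$ and flag $0$.

\item \emph{$n>0$ and $w(v)=0$.} Take $z=v$. Since $v$ has flag $0$, the condition
$u'v\in\sem\bot$ means that $u'v\neq\mathbf 1$ and $w(u'v)<1$. The same then holds
for $vu'$, which has the same multiset and weight. The world $uvv$ is $\mathbf 1$, or
it has weight at least $1$ and flag $0$.

\item \emph{$n>0$ and $w(v)>0$.} Take $z=(\emptyset,w(v)/2,0)$. Since $w(u'v)\leq1$,
the weight of $zu'$ is less than $1$, and it is not $0$. Since $w(uv)\geq1$, we have
$w(uzv)>1$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{l:gamma}
If $\ell_0$ is not accepting, then $\Gamma\subseteq\Theta$.
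\end{lemma}
\begin{proof}
A product with a factor of weight $-\infty$ lies in $\sem\bot$ and in $\sem q$ for
every node $q$. So we need only consider worlds of finite weight. In $(\Gamma1)$ and
$(\Gamma2)$ we have $q'\neq p$, and hence $M_{q'}=N_{q'}$.

For $(\Gamma1)$, $m\in N_{q'}$ implies $d+m\in N_q\subseteq M_q$.

For $(\Gamma2)$, let $u$ be in the interpretation of the antecedent. Since
$\mathbf 1\in\sem{q'\to q'}$, we have $u\mathbf 1(d\up,0,0)\in\sem{q'}$. So
$u=(m,0,0)$ with $m+d\up\in N_{q'}$, and $m\in N_q\subseteq M_q$.

The formulas $(\Gamma3)$ and $(\Gamma5)$ hold by the definitions of $\sem\bot$ and
$H$.

For $(\Gamma4)$, let $u$ be in the interpretation of the antecedent. Then
$u\mathbf 1(\sigma\up,1,1)\in\sem\bot$. So $u=(m,0,0)$ and
$m+\sigma\up=(m'+\sigma)\up^k$ for some $m'\in H$ and some $k$. As $m'$ does not
contain $\sigma$, we get $k=1$ and $m=m'\up$. The empty path shows $m\in N_f$.

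For $(\Gamma6)$, let $u(\ell_0,0,0)\in\sem p$. Then $w(u)=0$. Moreover,
$u\neq\mathbf 1$ because $\ell_0\notin H$. Hence $u\in\sem\bot$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:jd4}]
If $\ell_0$ is not accepting, Lemmas~\ref{l:theory}, \ref{l:model} and~\ref{l:gamma}
give a valuation that satisfies $\Phi$ and all theorems of $\JDF_\CS$. Together with
Lemma~\ref{l:accept}, this shows that $\JDF_\CS\vdash\lnot\Phi$ iff $\ell_0$ is
accepting.
\end{proof}

\section{Arbitrary axiomatizations}

The previous theorems need particular classical schemes. This assumption disappears
if we may justify just a part of $\ax j$. The specification will then depend on a
machine, as in the constructions that go back to Linial and Post.

Call a formula \emph{trivial} if replacing every $t:A$ in it by $A$ yields a
tautology. All axioms and necessitations are trivial, and modus ponens preserves
triviality.

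\begin{theorem}\label{th:any}
Let $\ax{cl}$ be any axiomatization of classical logic by finitely many schemes, and
let $\mathsf L$ be $\JD$, $\JNC$ or $\JNC^-$. There is a finitely generated
specification $\CS$ that justifies all axioms of $\mathsf L$ apart from some
instances of $\ax j$, and for which $\mathsf L_\CS$ is undecidable.
\end{theorem}
\begin{proof}
Fix a counter machine with an undecidable set of accepting configurations, and let
its labels be numbers. Put $\bar0:=\bot$ and $\overline{n+1}:=\lnot\bar n$. Take
distinct atoms $P,Q,R$ and define
\[
\langle\ell,A,B\rangle:=(D\to D)\to R,\qquad\text{where }D=\bar\ell\to A\to B.
\]
The \emph{code} of $\kappa=\ell a^mb^n$ is
$\langle\kappa\rangle:=\langle\ell,\bar m,\bar n\rangle$.

A transition $(\ell,\alpha,\beta,\ell')$ gives the \emph{instruction}
$\langle\ell,A,B\rangle\to\langle\ell',A',B'\rangle$. Here $(A,A')$ is
$(P,\lnot P)$, $(\lnot P,P)$, $(\bot,\bot)$ or $(P,P)$, according as $\alpha$ is
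$\mathsf{inc}$, $\mathsf{dec}$, $\mathsf{zero}$ or $\mathsf{keep}$. The pair $(B,B')$
is obtained in the same way from $\beta$ and $Q$. Two more instructions are
$\langle\ell_h,\bot,\bot\rangle\to R$ and $\bot\to P$.

Every instruction $X\to Y$ is a tautology. Fix a classical proof of it. Assign $c$ to
the axioms in this proof, and assign $s\cdot r$ to a line $B$ that is inferred from
lines $A\to B$ and $A$ with terms $s$ and $r$. Let $u$ be the term of the last line.
In $\CS$, the constant $c$ justifies all schemes of $\mathsf L$ other than $\ax j$,
and all substitution instances of the following finitely many instances of $\ax j$:
\begin{enumerate}
\item $s:(A\to B)\to(r:A\to s\cdot r:B)$ for each inference in these proofs;
\item $u:(X\to Y)\to(x:X\to u\cdot x:Y)$ for each instruction;
\item $y:\lnot R\to(x:R\to y\cdot x:\bot)$.
\end{enumerate}
Let $\B:=\{x:x:\langle\kappa\rangle,\ x:x:\lnot R\}$. We show that
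$\mathsf L_\CS\vdash\lnot\bigwedge\B$ iff $\kappa$ is accepting.

Suppose that $\kappa$ is accepting, and let $\Delta$ be the set of all types over
$\B$. It contains $x:\langle\kappa\rangle$, $x:\lnot R$, the justified axioms and the
necessitations, and it is closed under modus ponens. By (1), it contains
$u:(X'\to Y')$ for every substitution instance $X'\to Y'$ of an instruction with term
$u$. Following the computation with (2), we find a $t$ with $t:R\in\Delta$. By (3),
$x\cdot t:\bot\in\Delta$.

The instruction $\bot\to P$ now gives a single term $t'$ with $t':F\in\Delta$ for all
$F$. Since $\Delta$ contains classical logic and $\ax{jd}$ or $\ax{noc}$, we get
$\bot\in\Delta$. Thus $\B\vdash s:\bot$ for some $s$. By $\ax{jd}$ or
Lemma~\ref{l:collapse}, $\lnot\bigwedge\B$ is provable.

Suppose that $\kappa$ is not accepting. Let $\Xi$ consist of the trivial formulas, the
formula $\lnot R$, and the codes of the configurations that can be reached from
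$\kappa$. Then $\bot\notin\Xi$. Moreover, $\Xi$ contains no pair $A,\lnot A$. Indeed,
the codes and $\lnot R$ are contingent, so neither member of such a pair could be
trivial. Further, no code is a negation, and $R\notin\Xi$.

Consider a valuation that makes $t:F$ true iff $F\in\Xi$. By what we have said, it
satisfies $\ax{j+}$, $\ax{jd}$, $\ax{noc}$, the necessitations and all instances of
(3). It satisfies the instances of (1), since the body of their last assertion is
trivial.

For (2), let $X'\to Y'$ be an instance of an instruction with $X'\in\Xi$. By its
shape, $X'$ is not $\lnot R$. If $X'$ is trivial, so is $Y'$. Otherwise $X'$ codes a
reachable configuration, which is not $\ell_h$. Then the instruction comes from a
transition, and $Y'$ codes a successor. In all cases $Y'\in\Xi$.

So the formulas that are true under this valuation form a theory. It contains
$x:\langle\kappa\rangle$ and $x:\lnot R$. By Lemma~\ref{l:theory}, $\lnot\bigwedge\B$
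is not provable.
\end{proof}

\section{Formal comparison}

For $\CS_{\ax{id}}$, the undecidability in Theorem~\ref{th:noc} is due to the choice
of the consistency axiom. Let $\CS'_{\ax{id}}$ be the specification for $\JD$ in which
$c$ justifies exactly the instances of $\ax{id}$, $\ax{dn}$, $\ax j$ and $\ax{jd}$,
and the other constants justify nothing.

\begin{theorem}\label{th:compare}
Assume that $\ax{cl}$ contains $\ax{id}$ and $\ax{dn}$. Then $\JD_{\CS'_{\ax{id}}}$ is
decidable, whereas $\JNC_{\CS_{\ax{id}}}$ is not.
\end{theorem}
\begin{proof}
Only the first claim remains. Let $\vdash^+$ extend $\vdash$ by the rule that leads
from $s:A$ or $t:A$ to $(s+t):A$. Both $\B\vdash t:F$ and $\B\vdash^+t:F$ are
decidable by Kuznets' argument~\cite{Kuz00}: the types of $t$ are the instances of
finitely many schemes, which are computed by recursion on $t$ using unification.

A formula $F$ is unprovable iff some valuation falsifies it and satisfies the axioms
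and necessitations. Equivalently, some assignment to the maximal prime subformulas of
$F$ falsifies $F$, and the base $\B$ of the assertions that it makes true has two
properties:
\begin{itemize}
\item no assertion that it makes false is $\vdash^+$-derivable from $\B$;
\item no assertion $t:\bot$ is $\vdash^+$-derivable from $\B$.
\end{itemize}
Indeed, given these properties, we can make exactly the derivable assertions true.

The first property is decidable. For the second, let $\mathrm{Cn}(\Gamma)$ be the
closure under modus ponens of $\Gamma$, the justified axioms and the necessitations.
If $\Gamma$ is the set of bodies of $\B$, then $\mathrm{Cn}(\Gamma)$ is the set of all
types over $\B$, with or without the sum rule. So it suffices to decide whether
$\bot\in\mathrm{Cn}(\Gamma)$ for finite $\Gamma$. For empty $\Gamma$ the answer is
negative, since $\bot$ is not trivial.

For a set $S$ of subformulas of $\Gamma$, let $\B_S$ be the set of assertions in $S$.
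Let $D(S)$ consist of the justified axioms, the assertions $t:A$ with
$\B_S\vdash t:A$, and the formulas $t:A\to s\cdot t:B$ with $\B_S\vdash s:(A\to B)$.
Compute the least set $S$ that contains $\Gamma$, contains every subformula of
$\Gamma$ that lies in $D(S)$, and is closed under modus ponens and under passing from
$\lnot\lnot A$ to $A$. Clearly $S\cup D(S)\subseteq\mathrm{Cn}(\Gamma)$.

If $\bot\in S$, or if some term has type $\bot$ over $\B_S$, then
$\bot\in\mathrm{Cn}(\Gamma)$. Otherwise $S\cup D(S)$ is closed under modus ponens. To
see this, consider the major premise.
\begin{itemize}
\item If it is in $S$, then the minor premise is a subformula of $\Gamma$ and hence
lies in $S$.
\item If it is an instance of $\ax{id}$ or $\ax j$, or one of the formulas
$t:A\to s\cdot t:B$ above, the claim is immediate.
\item It is not an instance of $\ax{jd}$, since the minor premise would be missing.
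\item If it is an instance of $\ax{dn}$ and the minor premise is in $S$, we are done.
The only double negation in $D(S)$ is the axiom $\lnot\lnot\bot\to\bot$. It yields
$\bot\to\bot$, which is an instance of $\ax{id}$.
\end{itemize}
So in this case $\mathrm{Cn}(\Gamma)=S\cup D(S)$, and this set does not contain $\bot$.

Finally, whether some term has type $\bot$ over $\B_S$ is our original question for
the set of bodies of $\B_S$. That set is empty or has a smaller nesting depth of
assertions than $\Gamma$. So the recursion terminates.
\end{proof}

Both logics in Theorem~\ref{th:compare} prove all instances of $\ax{jd}$ and of
$\ax{noc}$. In $\JD$ one derives $\ax{noc}$ by application~\cite[Sect.~7]{FGLS}. In
$\JNC_{\CS_{\ax{id}}}$ we have $c:\lnot\bot$, so $t:\bot$ would make $t+c$ violate
$\ax{noc}$. The two logics therefore differ only in which principle has a
justification.

\section{Remarks}

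The specifications of Theorems~\ref{th:noc} and~\ref{th:jd4} do what restricted
specifications were meant to do. For distinct atoms $P$ and $Q$, none of the resulting
logics proves $x:P\to t:(P\lor Q)$ for any $t$. By Lemma~\ref{l:theory}, it is enough
to find a suitable theory that contains $P$ but not $P\lor Q$. For
Theorem~\ref{th:noc}, give all atoms the count $0$ and take the formulas of count $0$.
For Theorem~\ref{th:jd4}, use Lemma~\ref{l:model} with $\sem P=\{\mathbf 1\}$ and
$\sem Q=\emptyset$.

Moreover, the two logics $\JNC^-_\CS$ of Theorem~\ref{th:noc} admit the conflict
$x:P\land y:\lnot P$. If all atoms have count $0$, then over this base every term has
an integer count, while a clash would have count $\frac12$.

Like other results on weak specifications, ours are sensitive to syntax. The proof of
Theorem~\ref{th:noc} uses the definition of $\land$ in $\ax{noc}$, and it uses that one
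constant justifies several schemes. The proof of Theorem~\ref{th:jd4} uses $\ax{j4}$
and does not apply to $\JD$. For $\JD$ itself, our undecidability result is
Theorem~\ref{th:any}, whose specification is not schematic.

\section{Conclusion}

The logics $\JD$ and $\JNC$ have a complete semantics for every constant
specification~\cite{FGLS}. Decidability does not extend in the same way, even to very
simple specifications. We have shown:
\begin{enumerate}
\item Over Frege's axioms, $\JNC$ and $\JNC^-$ are undecidable if one constant
justifies just $\ax{perm}$, $\ax{dn}$, $\ax j$ and $\ax{noc}$, and the other constants
justify nothing.
\item Over \L ukasiewicz's axioms, $\JDF$ is undecidable for every schematic
specification that omits exactly the schemes $\ax{add}$ and $\ax{j4}$.
\item Over every finite axiomatization, each of $\JD$, $\JNC$ and $\JNC^-$ is
undecidable for some finitely generated specification.
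\item If $\ax{id}$ and $\ax{dn}$ are axioms, then $\JD_{\CS'_{\ax{id}}}$ is decidable
and $\JNC_{\CS_{\ax{id}}}$ is not.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Ach14} A.~Achilleos. A complexity question in justification logic.
\emph{Journal of Computer and System Sciences} 80, 2014.

\bibitem{Ach15} A.~Achilleos. NEXP-completeness and universal hardness results for
justification logic. arXiv:1503.00362, 2015.

\bibitem{vB91} J.~van Benthem. \emph{Language in Action}. North-Holland, 1991.

\bibitem{Bok15} G.~V.~Bokov. Undecidable problems for propositional calculi with
implication. arXiv:1502.00978, 2015.

\bibitem{BKS} S.~Bucheli, R.~Kuznets and T.~Studer. Decidability for justification
logics revisited. In \emph{Logic, Language, and Computation (TbiLLC 2011)}. Springer,
2013.

\bibitem{FGLS} F.~L.~G.~Faroldi, M.~Ghari, E.~Lehmann and T.~Studer. Impossible and
conflicting obligations in justification logic. arXiv:2309.15763, 2023.

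\bibitem{Gri90} T.~Griffin. A formulae-as-types notion of control. In \emph{POPL},
1990.

\bibitem{Kri09} J.-L.~Krivine. Realizability in classical logic. \emph{Panoramas et
Synth\`eses} 27, 2009.

\bibitem{Kuz00} R.~Kuznets. On the complexity of explicit modal logics. In
\emph{Computer Science Logic (CSL 2000)}. Springer, 2000.

\bibitem{Kuz05} R.~Kuznets. On decidability of the logic of proofs with arbitrary
constant specifications (abstract). \emph{Bulletin of Symbolic Logic} 11, 2005.

\bibitem{Kuz08} R.~Kuznets. \emph{Complexity Issues in Justification Logic}. PhD
thesis, City University of New York, 2008.

\bibitem{LP49} S.~Linial and E.~L.~Post. Recursive unsolvability of the deducibility,
Tarski's completeness, and independence of axioms problems of propositional calculus
(abstract). \emph{Bulletin of the American Mathematical Society} 55, 1949.

\bibitem{Min67} M.~Minsky. \emph{Computation: Finite and Infinite Machines}.
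Prentice-Hall, 1967.

\bibitem{Mkr97} A.~Mkrtychev. Models for the logic of proofs. In \emph{Logical
Foundations of Computer Science (LFCS 1997)}. Springer, 1997.

\bibitem{Urq72} A.~Urquhart. Semantics for relevant logics. \emph{Journal of Symbolic
Logic} 37, 1972.

\end{thebibliography}

\end{document}
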